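# A COMPUTER-FREE PROOF OF THE SIX-NEIGHBOR THRESHOLD FOR THIRD-ORDER GEOMETRIC INVARIANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Third-order descriptors record the triples in a point cloud and forget how they overlap. How many points can this record always identify? A recent theorem gives the answer in three dimensions: up to five distinct neighbors are determined modulo permutations and $O(3)$, and six need not be. Its proof enumerates 115,975 equality patterns by machine and uses computer-generated ideal-membership certificates. We prove the full theorem by hand. The deck is encoded as one cubic polynomial, and each edge is studied together with the three triangles through it, which we call its book. Two five-point clouds with equal decks either have a book in common or both carry the round-robin coloring of $K_5$. A common book forces congruence by unique factorization and two short geometric calculations. The round-robin case reduces to the fact that a quadratic has at most two roots.

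## 1 INTRODUCTION

Atomistic models often describe an environment by low-order correlations of its neighbor density (Bartók et al., 2013). These correlations can coincide on noncongruent environments (Pozdnyakov et al., 2020). For the reflection-even third-order correlation, Domina & Ceriotti (2026) found such a collision with six neighbors. Anonymous (2026) then proved that no smaller collision exists.

That proof is the only one we know. It splits the problem by the multiplicities of the radii and enumerates the equality patterns of ten inner products. It reduces the ambiguous patterns to five templates by machine, then eliminates the templates one at a time. Of its thirteen polynomial certificates, several have hand alternatives, but the largest, with 853 terms, does not.

We give a shorter proof of the same statement. Our contributions are:

1. We absorb the radii into edge colors, which removes the split by radius multiplicity.
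2. We replace the classification of ambiguous pairs by a weaker dichotomy that can be proved directly: a common book, or a round-robin coloring.
3. We settle both alternatives without certificates. The only determinants needed are two of order four.

Repeated distances and singular configurations are included. No result of the earlier proof is assumed.

## 2 REPRESENTATION AND RECONSTRUCTION PROBLEM

A *cloud* is a set $X=\{x_1,\dots,x_N\}$ of distinct points of $\mathbb R^3$. Two clouds are *congruent* if an element of $O(3)$ maps one onto the other. Equivalently, their Gram matrices agree after relabeling. A *$k$-card* is a $k\times k$ principal submatrix of the Gram matrix, taken up to relabeling. The *deck* $\mathcal D_3(X)$ consists of the multisets of one-, two- and three-cards. The third-order correlation is the Haar average

$$C_3(X)=\int_{O(3)}\sum_{i,j,k}\delta_{(Qx_i,Qx_j,Qx_k)}\,dQ. \tag{1}$$

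**Lemma 1** (Correlations and decks)**.** *$C_3(X)$ and $\mathcal D_3(X)$ determine each other.*

*Proof.* An invariant measure is determined by its image in the orbit space, and orbits of ordered triples correspond to Gram matrices. The image of (1) counts the Gram matrices of all ordered triples from $X$. Each matrix shows which members of its triple coincide, so this count is equivalent to the three multisets of cards. □

Regard $X$ as a complete graph. The *color* $z_{ij}$ of an edge is its two-card, that is, the inner product $x_i\cdot x_j$ together with the unordered pair of norms. For $N\ge3$ the sums $\|x_i\|^2+\|x_j\|^2$ determine the individual norms. Hence clouds with isomorphic colorings are congruent.

Treat distinct colors as independent indeterminates. The deck then determines the cubic

$$F_X=\sum_{i<j<k}z_{ij}z_{jk}z_{ik}. \tag{2}$$

## 3 SHARP EXPRESSIVITY THRESHOLD

**Theorem 1** (Anonymous, 2026)**.** *Clouds of $N\le5$ points with equal decks are congruent. There are noncongruent clouds of six points with equal decks.*

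The six-point pair is checked in Section S2. The five-point argument rests on two definitions.

**Books.** Let $ij$ be an edge of a five-point cloud. Each other vertex $k$ contributes a *page*, the unordered pair of colors $\{z_{ik},z_{jk}\}$, which we also write as a monomial. The *book* on $ij$ consists of the color $z_{ij}$ and the multiset of its three pages. An example is $(t;\,ab,ac,b^2)$. Two clouds have a *common book* if some edge of one has the same book as some edge of the other.

**Round-robin clouds.** A five-point cloud is *round-robin* if its points can be indexed by $\mathbb Z_5$ so that $z_{ij}=c_{i+j}$. The colors $c_0,\dots,c_4$ need not be distinct.

In the next three statements, $X$ and $Y$ are five-point clouds that avoid the origin and have equal decks.

**Proposition 1** (Dichotomy)**.** *Either $X$ and $Y$ have a common book, or both are round-robin.*

**Proposition 2** (One book suffices)**.** *If $X$ and $Y$ have a common book, they are congruent.*

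**Proposition 3** (Round-robin rigidity)**.** *If $X$ and $Y$ are round-robin, they are congruent.*

*Proof of Theorem 1.* Section S1 treats $N\le4$ and Section S2 treats $N=6$. Let $N=5$. If one cloud contains the origin, so does the other. Discarding the cards with a zero diagonal entry then reduces the problem to $N=4$. Otherwise apply Propositions 1–3, which are proved in Sections S3–S5. □

**Geometric intuition: anchoring on an edge.** A book places each remaining point relative to two anchors $u,v$. If the anchors are independent, only two reflections are undetermined: one fixes $u$ and $v$, and the other exchanges them. These reflections must merely permute the three colors among the remaining points. A factorization modulo two shows that they can rarely do so, and geometry handles what is left.

## 4 RELATION TO PRIOR RECONSTRUCTION WORK

Theorem 1, its formulation by decks and Lemma 1 come from Anonymous (2026), whose templates guided our argument. The last case of Lemma 4 below corresponds to their M1 and R41, and it borrows their use of sum and difference vectors. Section S4.4 covers M2 and M4 together. Their M3 is the round-robin pattern, for which they also compare principal minors.

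The six-point example, and the idea of sorting its cards by the antipodal pair, are due to Domina & Ceriotti (2026). We use the integer coordinates of Anonymous (2026).

Boutin & Kemper (2007) reconstruct weighted graphs from triangles by anchoring on edges of unique weight. A common book is a weaker substitute for such an edge. The ambiguous pair in Table S1 is their five-vertex example. Minors of rearranged Gram matrices also underlie the generic second-order theorem of Edidin & Suresh (2026).

Lemma 2 is an instance of the counting argument of Kelly (1957). The round-robin coloring is classical, as are the three pairings of four quantities, familiar from the resolvent cubic of a quartic.

## 5 LIMITATIONS AND CONCLUSION

The proof still distinguishes cases. Its longest list consists of the sixteen uncolored five-vertex graphs with three to five edges. It does not catalog the ambiguous abstract colorings, and it gives no stability estimate. It shows that the threshold needs no such catalog: outside one explicit pattern, it is enough to match a single book.

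**Reproducibility statement.** No step relies on software. Sections S1–S5 contain the complete argument.

---

# Supplementary Material

## S1 Setting and clouds of at most four neighbors

Outside Section S2, $X$ and $Y$ are assumed to have equal decks. Primes refer to $Y$, and a quantity is *shared* if it is the same for both clouds. Equations between colors are polynomial identities until we explicitly pass to inner products. Different letters may denote the same color.

We use unique factorization over $\mathbb R$ and over $\mathbb F_2$. Over $\mathbb R$, note that a sum of colors is never proportional to a linear form whose coefficients sum to zero.

The *pairings* of $p,q,r,s$ are $pq+rs$, $pr+qs$ and $ps+qr$. Their sum is symmetric in the four letters. Two pairings with a monomial in common are equal. The difference of two pairings factors, as in

$$(pq+rs)-(pr+qs)=(p-s)(q-r). \tag{S1}$$

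Let $\partial$ be the derivation that sends every color to $1$.

**Lemma 2** (Counting)**.** *For $N\ge3$, the multiset of edge colors is shared. So are the sum of $z_ez_f$ over pairs of adjacent edges and the corresponding sum over pairs of disjoint edges.*

*Proof.* We have $\partial^2F=2(N-2)\sum_e z_e$, which gives the multiset and hence the sum over all pairs. The sum over adjacent pairs is $\partial F$. □

**Lemma 3** (Small clouds)**.** *If $N\le4$, then $X$ and $Y$ are congruent.*

*Proof.* For $N\le3$ the Gram matrix is itself a card. For $N=4$, let $\{\alpha_i,\beta_i\}$, $i=1,2,3$, be the colors on the pairs of opposite edges, with the $\alpha_i$ forming a triangle. These pairs are shared by Lemma 2.

Relabeling permutes the three pairs arbitrarily, and a double transposition of vertices reverses exactly two of them. So $Y$ is isomorphic to $X$, or to $X$ with one pair reversed. Since

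$$2F_X=\prod(\alpha_i+\beta_i)+\prod(\alpha_i-\beta_i),$$

the second alternative forces $\alpha_i=\beta_i$ for some $i$. Reversing that pair as well changes nothing and makes the number of reversals even. □

## S2 Exact six-neighbor collision

Take $X=\{\pm u,v,w,\pm s\}$ and $Y=\{\pm u,v,w,\pm t\}$ as follows.

| Point | Coordinates | Inner products with $u,v,w$ |
|---|---|---|
| $u$ | $(-2,-1,0)$ | $5,\ 4,\ 2$ |
| $v$ | $(-2,0,-1)$ | $4,\ 5,\ 0$ |
| $w$ | $(-1,0,2)$ | $2,\ 0,\ 5$ |
| $s$ | $(0,-1,-2)$ | $1,\ 2,\ -4$ |
| $t$ | $(0,-1,2)$ | $1,\ -2,\ 4$ |

All squared norms are $5$, so a three-card is a multiset of three inner products. The triples of $X$ fall into four groups.

- The four triples inside $\{\pm u,v,w\}$ also lie in $Y$.
- The four containing both $s$ and $-s$ give $\{-5,k,-k\}$ for $k=1,1,2,4$.
- One of $\pm s$ together with $\{u,-u\}$ or $\{v,w\}$ gives $\{-5,1,-1\}$ twice, $\{0,2,-4\}$ and $\{0,-2,4\}$.
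- The other eight give each sign pattern of $\{\pm1,\pm2,\pm4\}$ once. Those through $v$ have positive product, and those through $w$ have negative product.

Replacing $s$ by $t$ only exchanges the two halves of the last group. Thus the three-cards agree, and so do the smaller cards, which they determine.

In both clouds, $\{v,w\}$ is the only orthogonal pair, and $u$ is the only point having positive inner product with both. A congruence therefore fixes $u$. It also fixes $v$ and $w$, because $u\cdot v\ne u\cdot w$. These three vectors are independent, so the congruence is the identity. But $X\neq Y$. □

## S3 Combinatorial reduction for five neighbors

We prove Proposition 1. Assume that $X$ and $Y$ have no common book. In particular, their colorings are not isomorphic.

If a color $t$ occurred only once, its coefficient in $F$ would list the pages of a common book. So every color occurs at least twice. If a color occurs exactly twice, Lemma 2 shows that its edges are adjacent in both clouds or disjoint in both.

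### S3.1 A color on exactly two adjacent edges

We show that this is impossible. Let $t$ be the color of $01$ and $02$ in both clouds, and put

$$a=z_{03},\quad b=z_{04},\quad c=z_{12},\quad d=z_{34},\qquad M=\begin{pmatrix}p&q\\ r&s\end{pmatrix}=\begin{pmatrix}z_{13}&z_{14}\\ z_{23}&z_{24}\end{pmatrix}.$$

With $\kappa=pr+qs$ and $\rho=pq+rs$, we have $F=ct^2+At+B$, where

$$A=a(p+r)+b(q+s),\qquad B=c\kappa+d(\rho+ab).$$

Thus $c$, $A$ and $B$ are shared. Subtracting the sum of all edge colors from $\partial A$ shows that $a+b-d$ is shared. The books on $12$, $13$ and $01$ are

$$(c;\,t^2,pr,qs),\qquad (p;\,ta,cr,dq),\qquad (t;\,tc,ap,bq). \tag{S2}$$

The book on $02$ is the last of these with the second row of $M$ in place of the first.

**Case $d=d'$.** Relabel so that $a=a'$ and $b=b'$. The matrices $M,M'$ have the same multiset of entries. The books on $12$ differ, so $\kappa\ne\kappa'$, and hence $p+r\ne p'+r'$. Now $0=A-A'=(a-b)(p+r-p'-r')$ gives $a=b$.

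Next, $B=B'$ reads $c(\kappa-\kappa')=d(\rho'-\rho)$. By (S1) and unique factorization, $c=d$. Hence $\kappa+\rho$ is shared, and so is the third pairing $ps+qr$. Permute the rows and columns of $M'$ so that $p'=p$ and $\{q',r'\}=\{q,r\}$. The books on $13$ then agree, a contradiction.

**Case $d\ne d'$.** Since $a+b+d'=a'+b'+d$, we can relabel so that $b=d$, $b'=d'$ and $a=a'$. By Lemma 2, the entries of $M$ are $d',d',m,n$ and those of $M'$ are $d,d,m,n$, for some colors $m,n$. Then $A=A'$ becomes

$$(d-a)(q+s-2a)=(d'-a)(q'+s'-2a). \tag{S3}$$

By (S2), each of the following would give a common book on a $t$-edge:

1. a row $(d',a)$ in $M$ and a row $(d,a)$ in $M'$;
2. a row $(x,d')$ in $M$ and a row $(x,d)$ in $M'$, for some color $x$.

Suppose first that $a\notin\{d,d'\}$. Then (S3) gives

$$q+s=(2-\lambda)a+\lambda d',\qquad q'+s'=(2-\lambda)a+\lambda d,\qquad\lambda\in\{0,1,2\}.$$

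The value $\lambda=0$ produces situation 1, and $\lambda=2$ produces situation 2. For $\lambda=1$ we may take $m=a$. The columns of $M$ are then $\{d',n\},\{d',a\}$, and those of $M'$ are $\{d,n\},\{d,a\}$.

Since situation 1 is excluded, we may exchange the clouds so that $M$ has no row $(d',a)$. Its rows are then $(d',d')$ and $(n,a)$, with $n\ne d'$. Substitute $0$ for $a$, $2$ for $d'$, and $1$ for every other color. This gives $B=2cn+4$ and $B'\le cn+2$, a contradiction.

Suppose instead that $a\in\{d,d'\}$, and by symmetry that $a=d$. By (S3), we may take the rows of $M'$ to be $(m,d),(n,d)$. As $a=b$, we are free to exchange the columns of $M$. Avoiding situation 2 therefore forces its rows to be $(m,n),(d',d')$, after relabeling. Then

$$B-B'=(c-d)\bigl(d'(m+n)-mn-d^2\bigr).$$

The term $d^2$ cannot cancel, so $c=d$. Both books on $13$ are now $(m;\,td,dd',dn)$, a contradiction.

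### S3.2 A color on exactly two disjoint edges

We show that both clouds are round-robin. Index the four endpoints by $\mathbb Z_4$, so that the color $t$ lies on the diagonals $02,13$ of a square. Call the fifth vertex the hub. Let $f_i$ be the color of the spoke from the hub to $i$, and let $w_i=z_{i,i+1}$ be the rim colors.

It suffices to label each cloud so that

$$w_i=f_{i+2}\quad\text{for all } i. \tag{S4}$$

Indeed, sending the hub to $0\in\mathbb Z_5$ and $i$ to $3^i$ then gives a round-robin indexing, because $3^i+3^{i+1}\equiv3^{i+2}$ and $3^i+3^{i+2}\equiv0 \pmod 5$.

Put $\varphi=f_0f_2+f_1f_3$ and $\omega=w_0w_2+w_1w_3$. We have $F=At+B$, where

$$A=\varphi+(w_0+w_2)(w_1+w_3),\qquad B=\sum_i w_if_if_{i+1}.$$

Both $\partial A=\sum f_i+2\sum w_i$ and $\sum f_i+\sum w_i$ are shared. So the multiset of spoke colors and the multiset of rim colors are each shared. It follows that $\varphi-\omega=A-\sum_{i<j}w_iw_j$ is shared.

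**Case $\varphi=\varphi'$.** Then $\omega=\omega'$. A cyclic arrangement of four colors is determined, up to a symmetry of the square, by its opposite pairs. We may therefore assume that $w'=w$ and $f'=f\circ g$ for such a symmetry $g$.

If $g$ preserves each diagonal, the books on $02$ agree. If $g$ reverses a rim edge, the book $(w_i;\,f_if_{i+1},tw_{i-1},tw_{i+1})$ on that edge is common. So $g$ is a quarter turn. Moreover, no reflection preserves $f$, since otherwise $g$ could be replaced by a reflection. This means that

$$f_0\ne f_2,\qquad f_1\ne f_3,\qquad \{f_0,f_2\}\ne\{f_1,f_3\}.$$

Exchanging the clouds if necessary, take $f_i'=f_{i-1}$. Then $B=B'$ says

$$\frac{w_0f_0-w_2f_2}{f_0-f_2}=\frac{w_1f_1-w_3f_3}{f_1-f_3}.$$

The denominators are coprime, so both sides are polynomials. On the left this requires $w_0=w_2$, or $(w_0,w_2)=(f_0,f_2)$, or $(w_0,w_2)=(f_2,f_0)$. The respective quotients are $w_0$, $f_0+f_2$ and $0$. The right side is analogous, so the same alternative holds on both sides.

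The first alternative makes the rim constant and the colorings isomorphic. The second gives $\{f_0,f_2\}=\{f_1,f_3\}$. Only the third remains, and it is (S4) for $X$. It also gives $w_i'=f'_{i-1}$, which becomes (S4) for $Y$ under the reflection $i\mapsto-i$.

**Case $\varphi\ne\varphi'$.** These pairings have no monomial in common, so $\varphi+\omega'=\varphi'+\omega$ forces $\omega=\varphi$ and $\omega'=\varphi'$. By symmetry it is enough to treat $X$. Applying $i\mapsto -i$ if necessary, we have $\{w_i,w_{i+2}\}=\{f_i,f_{i+2}\}$ for all $i$.

If (S4) fails, then $w_i=f_i\ne f_{i+2}=w_{i+2}$ for some $i$. Each of these two colors, say $x$ and $y$, lies on two adjacent edges. By Section S3.1 each occurs again. Hence $\varphi=\omega=2xy$, and the only other pairing is $\varphi'=x^2+y^2$.

The spokes of $Y$ therefore alternate, so $B=B'$ contains no cube. Rotate $X$ so that $f=(x,x,y,y)$. The absence of cubes gives $w_0=y$ and $w_2=x$. Applying $i\mapsto1-i$ if necessary gives $w_1=y$ and $w_3=x$. This is (S4).

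### S3.3 Every color occurs at least three times

We show that this is impossible. There are at most three colors, and there are at least two because the colorings are not isomorphic. For each color, the numbers of edges, adjacent pairs and triangles of that color are shared.

Table S1: All five-vertex graphs with three to five edges, with their numbers of (adjacent pairs, triangles).

| Edges | Graphs |
|---|---|
| 3 | triangle (3,1); star (3,0); path (2,0); two-edge path and disjoint edge (1,0) |
| 4 | star (6,0); triangle with pendant edge (5,1); triangle and disjoint edge (3,1); path (3,0); **four-cycle (4,0)**; **tree with degrees 3,2,1,1,1 (4,0)** |
| 5 | five-cycle (5,0); four-cycle with pendant edge (6,0); triangle with two-edge tail (6,1); triangle with two pendant edges, at different vertices (7,1) or at one vertex (8,1); two triangles on one edge (8,2) |

**Two colors.** Call them $a,b$, where $a$ occurs at most five times. The two $a$-graphs are not isomorphic, so they form the bold pair. The book $(a;\,ab,ab,b^2)$ then occurs on every edge of the cycle, and on a pendant edge at the degree-three vertex of the tree.

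**Three colors.** Call them $a,b,c$, with multiplicities $3,3,4$. If the $a$-graph is not a path, then $F$ identifies the three triangles through one edge:

- If the $a$-edges are $01,02,34$, the triangles through $12$ are those with an even number of $a$-edges.
- If they are $12,13,23$, the triangles through $04$ are those with no $a$-edge.
- If they are $01,02,03$, the triangles through $04$ are those with exactly one $a$-edge.

The color of that edge is also shared. In the first case it appears in the monomial $a^2z_{12}$. In the other two, the monomials divisible by $a^2$ reveal the colors on the triangle $123$. Hence $z_{04}+U$ is shared, where $U$ is the sum of the six page colors. The three identified triangles give $3z_{04}+U$, and so $z_{04}$ is shared. Each case thus yields a common book.

So the $a$-graph is a three-edge path, and likewise the $b$-graph. Write paths as vertex strings, and let the $a$-path be $1234$ in both clouds. The monomials divisible by $a^2$ show that $z_{13}+z_{24}$ is shared. The triangles without $a$ are $013$, $014$ and $024$. Together they contain $01$ and $04$ twice and every other non-$a$ edge once, so $z_{01}+z_{04}$ is shared.

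If $z_{14}$ were shared, then $z_{02}+z_{03}$ would be too, and the book $(a;\,z_{02}z_{03},az_{13},az_{24})$ on $23$ would be common. So we may assume $z_{14}=b$ and $z_{14}'=c$.

The $b$-path of $Y$ lies in the union of the triangles $013$ and $024$, so it uses exactly one of $13,24$. The same then holds in $X$. Reversing the $a$-path where necessary, let this edge be $24$ in both clouds. The $b$-path is now $1420$ or $0142$ in $X$, and it is $3024$, $1024$, $3042$ or $1042$ in $Y$. Since $z_{01}+z_{04}$ is shared, three combinations remain, and each has a common book.

| $b$-path in $X$ | $b$-path in $Y$ | Common book | Edge in $X$ | Edge in $Y$ |
|---|---|---|---|---|
| 1420 | 3024 | $(c;\,ab,bc,c^2)$ | 01 | 01 |
| 0142 | 1024 | $(c;\,ab,bc,ac)$ | 02 | 03 |
| 0142 | 3042 | $(c;\,ab,bc,ac)$ | 02 | 14 |

This contradiction completes the proof of Proposition 1. □

## S4 Geometric reconstruction from a common book

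We prove Proposition 2. Write $X=\{u,v,x_1,x_2,x_3\}$ and $Y=\{u',v',x_1',x_2',x_3'\}$, with the common book on $uv$ and $u'v'$. Let $u_i,v_i$ be the colors of $ux_i,vx_i$. Let $w_k$ be the color of $x_ix_j$, where $\{i,j,k\}=\{1,2,3\}$. Put

$$s_i=u_i+v_i,\qquad \delta_i=u_i-v_i.$$

Number the points so that $\{u_i',v_i'\}=\{u_i,v_i\}$. Comparing the norms recorded in the book gives $\|x_i'\|=\|x_i\|$. Call page $i$ *flipped* if $(u_i',v_i')\ne(u_i,v_i)$.

By Lemma 2, $w'$ is a rearrangement of $w$. Removing $w_1w_2w_3$ and the three triangles of the book from $F$, we find that

$$H=\sum_k w_k(u_iu_j+v_iv_j)\quad\text{is shared.} \tag{S5}$$

### S4.1 A shared tetrahedron

**Lemma 4.** *If $w_k=w_k'$ for some $k$ and neither of the other two pages is flipped, then $X$ and $Y$ are congruent.*

*Proof.* Take $k=3$. The colorings agree on $u,v,x_1,x_2$. They can differ only by the swap $u_3\leftrightarrow v_3$, the swap $w_1\leftrightarrow w_2$, or both. We count a swap only if it exchanges different colors.

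*One swap.* The pairs $\{u,v\}$ and $\{x_1,x_2\}$ play symmetric roles in this description, so let the swap be $u_3\leftrightarrow v_3$. Then (S5) gives $w_2\delta_1+w_1\delta_2=0$. If $\delta_1=\delta_2=0$, the permutation $(u\,v)$ is an isomorphism. Otherwise unique factorization gives $w_1=w_2$ and $\delta_1=-\delta_2\neq0$, and $(u\,v)(x_1\,x_2)$ is an isomorphism.

*Both swaps.* Since $2(u_iu_j+v_iv_j)=s_is_j+\delta_i\delta_j$, equation (S5) gives

$$(w_1-w_2)\,s_3\,(s_1-s_2)=(w_1+w_2)\,\delta_3\,(\delta_1+\delta_2).$$

If both sides vanish, then $u_1=v_2$ and $v_1=u_2$, and $(u\,v)(x_1\,x_2)$ is again an isomorphism. Otherwise unique factorization gives $s_3=w_1+w_2$. Exchanging the names $u,v$ in both clouds if necessary, we have $u_3=w_2$ and $v_3=w_1$. The identity then reduces to $u_1=v_2$.

Thus the edges $ux_1$ and $vx_2$ have the same color. The point $x_3$ is joined to both ends of the first by one color and to both ends of the second by another. In $Y$ these two colors are exchanged. In particular $u,v,x_1,x_2$ have equal norms, and we may move $Y$ so that it contains these same four points. Put

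$$e=u-x_1,\qquad f=v-x_2,\qquad p=u+x_1,\qquad q=v+x_2.$$

Then $\|e\|=\|f\|\neq0$, $\|p\|=\|q\|$, $e\perp p$ and $f\perp q$. Both $x_3$ and $x_3'$ are orthogonal to $e$ and $f$, and $x_3\cdot p=x_3'\cdot q$. Four vectors in $\mathbb R^3$ have zero Gram determinant. For $(x_3,e,f,p)$ this says

$$\|x_3\|^2\|e\|^2(f\cdot p)^2=\bigl(\|x_3\|^2\|p\|^2-(x_3\cdot p)^2\bigr)\bigl(\|e\|^4-(e\cdot f)^2\bigr).$$

For $(x_3',f,e,q)$ we get the same equation with $e\cdot q$ in place of $f\cdot p$. Since $x_3\ne0$, it follows that $f\cdot p=\pm\, e\cdot q$.

The plus sign means $v\cdot x_1=u\cdot x_2$, and then $(u\,v)(x_1\,x_2)$ preserves the colors of the tetrahedron. The minus sign means $u\cdot v=x_1\cdot x_2$, and then $(u\,x_2)(v\,x_1)$ does. Either permutation exchanges the edges $ux_1$ and $vx_2$, so it is an isomorphism from $X$ to $Y$. □

### S4.2 A factorization modulo two

Among the numberings of $Y$ that match the pages, choose one with the most *agreements* $w_k=w_k'$. Exchanging $u',v'$ if necessary, assume that at most one page is flipped. The number of agreements is $3$, $1$ or $0$, and Lemma 4 settles the first case.

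If there is a flipped page, number it $3$. Applying $\partial$ to (S5) gives

$$\sum_k(w_k-w_k')s_k=\begin{cases}\delta_3(\delta_1+\delta_2)&\text{if page 3 is flipped,}\\ 0&\text{if no page is flipped.}\end{cases} \tag{S6}$$

**Lemma 5.** *Suppose that page 3 is flipped and differs from page 2, and that $w_3\ne w_3'$. Put $\varepsilon_k=w_k+w_k'$. Then, modulo two, $s_1\equiv\varepsilon_2$, and either $s_3\equiv\varepsilon_2$ or $s_2\equiv\varepsilon_1$.*

*Proof.* Modulo two we have $\delta_i\equiv s_i$ and $\varepsilon_3\equiv\varepsilon_1+\varepsilon_2$. So (S6) becomes

$$(s_3+\varepsilon_1)(s_1+\varepsilon_2)\equiv(s_3+\varepsilon_2)(s_2+\varepsilon_1). \tag{S7}$$

Here $\varepsilon_1\not\equiv\varepsilon_2$, because $w_3\ne w_3'$. Also $s_3\not\equiv s_2$, because page 3 has two different colors and differs from page 2. Hence the factor $s_3+\varepsilon_1$ equals neither factor on the right. By unique factorization over $\mathbb F_2$, both sides vanish. One factor on the right is therefore zero. So $s_3+\varepsilon_1$ is nonzero, and $s_1+\varepsilon_2$ is zero. □

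### S4.3 Exactly one agreement

Lemma 4 applies unless the flipped page has an index of disagreement. So assume that page 3 is flipped and

$$w=(a,b,c),\qquad w'=(a,c,b),\qquad b\ne c.$$

We may assume $\delta_2\ne0$, since otherwise Lemma 4 applies after exchanging $u',v'$. Pages 2 and 3 differ, by maximality of the number of agreements. As $\varepsilon_1\equiv0\not\equiv s_2$, Lemma 5 shows that pages 1 and 3 are both $\{b,c\}$.

These two pages have the same orientation in exactly one cloud, which we may take to be $X$. Name the anchors so that $(u_1,v_1)=(u_3,v_3)=(b,c)$. Dividing $H-H'=0$ by $b-c$ gives

$$au_2+b^2+bc=av_2+bu_2+cv_2.$$

If $a\ne b$, the monomial $b^2$ forces $u_2=b$. Then $(a+c)(b-v_2)=0$, contrary to $\delta_2\neq0$. Hence $a=b$.

Now exchange the labels $x_1',x_3'$. Afterwards pages 2 and 3 are unflipped and $w_1'=b=w_1$, so Lemma 4 applies.

### S4.4 No agreement

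We show that this is impossible. A rearrangement of three colors with no agreement is a cyclic shift of distinct colors. Name them so that

$$\{w_1,w_1'\}=\{a,b\},\qquad \{w_2,w_2'\}=\{b,c\},\qquad \{w_3,w_3'\}=\{c,a\}.$$

The three pages are distinct, since exchanging two equal pages in $Y$ would create an agreement. Also $w_k$ and $w_k'$ record the same pair of norms, so $a,b,c$ all do. Hence $x_1,x_2,x_3$ have a common norm.

**No page is flipped.** Move $Y$ so that $u'=u$ and $v'=v$. If $u,v$ are independent, each $x_i'$ is $x_i$ or its mirror image in their span. The same alternative holds for two indices, and this gives an agreement.

Suppose that $u,v$ are parallel. Then either color on a page determines the other. Indeed, if $v=-u$, the two inner products are opposite. Otherwise the norms tell which anchor the color belongs to, and the anchors are nonzero multiples of each other. Pages 1 and 2 therefore have no color in common.

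By (S6), however, these pages become equal when $a$ is identified with $c$. So they are $\{a,a\}$ and $\{c,c\}$ in some order. A repeated color on a page forces $v=-u$ and inner product zero. Hence $a=c$, a contradiction.

**Page 3 is flipped.** Pages 1 and 3 differ, so Lemma 5 shows that page 1 is $\{b,c\}$ and page 2 is $\{a,b\}$. All five norms are therefore equal, and we now identify colors with inner products. Since $x_1\cdot(u+v)=b+c$ differs from $x_2\cdot(u+v)=a+b$, we have $u+v\ne0$. Choose coordinates with

$$u=u'=(h,k,0),\qquad v=v'=(h,-k,0),\qquad x_i=(p_i,q_i,r_i),\qquad h,k>0.$$

The points $x_i'$ arise from the $x_i$ by negating $q_3$ and some of the $r_i$. Reflect $Y$ so that $r_3$ is not negated. Since $w_3\ne w_3'$, exactly one of $r_1,r_2$ is negated. The setting is symmetric under $1\leftrightarrow2$, $a\leftrightarrow c$, so we may take

$$x_1'=x_1,\qquad x_2'=(p_2,q_2,-r_2),\qquad x_3'=(p_3,-q_3,r_3).$$

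Computing pages 1 and 2 and the three pairs $\{w_i,w_i'\}$ gives

$$\{b,c\}=\{hp_1\pm kq_1\}=\{p_1p_3+r_1r_3\pm q_1q_3\}, \tag{S8}$$

$$\{a,b\}=\{hp_2\pm kq_2\}=\{p_2p_3\pm(q_2q_3+r_2r_3)\}, \tag{S9}$$

$$\{a,c\}=\{p_1p_2+q_1q_2\pm r_1r_2\}. \tag{S10}$$

We compare the sums and differences within these pairs.

1. The difference in (S8) gives $q_1\ne0$ and $|q_3|=k$. Hence $p_3^2+r_3^2=h^2$. Also $p_3\ne h$, because $x_3\notin\{u,v\}$.
2. The sum in (S9) gives $hp_2=p_2p_3$. Hence $p_2=0$ and $a=-b$.
3. Since $a+c=c-b$, the sum in (S10) gives $|q_1q_2|=k|q_1|$. Hence $|q_2|=k$ and $|r_2|=h$.
4. Since $c-a=b+c=2hp_1$, the difference in (S10) gives $|r_1|=|p_1|\ne0$.
5. The sum in (S8) now gives $h=p_3\pm r_3$. Squaring yields $p_3r_3=0$. As $p_3\ne h$, we get $p_3=0$.

Pages 2 and 3 are thus both $\{k^2,-k^2\}$, although they are distinct. This completes the proof of Proposition 2. □

## S5 Algebraic reconstruction of round-robin clouds

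We prove Proposition 3. Deleting any vertex $m$ of a round-robin cloud leaves two disjoint edges $\{m\pm1\}$ and $\{m\pm2\}$ of the same color $c_{2m}$. So every norm occurs an even number of times among any four points, which forces all five norms to be equal. Scale them to $1$ and identify colors with inner products.

### S5.1 Reduction to a transposition

By Lemma 2, $c_k'=c_{\pi(k)}$ for some permutation $\pi$ of $\mathbb Z_5$. Reindexing the points by $i\mapsto\alpha i+\beta$ reindexes the colors by $k\mapsto\alpha k+2\beta$. So only the coset of $\pi$ modulo the affine group matters. That group has index six in $S_5$.

A nonidentity affine map fixes at most one point. Thus no transposition is affine, and two transpositions in the same coset are disjoint. Each coset therefore contains at most two of the ten transpositions, so all five nontrivial cosets contain one. The trivial coset gives congruent clouds. Since the affine group is two-transitive, we may otherwise assume

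$$(c_0,\dots,c_4)=(t,a,c,d,b),\qquad (c_0',\dots,c_4')=(t,b,c,d,a).$$

The colorings are isomorphic in each of the following cases:

- $a=b$, trivially;
- $c=d$, by $k\mapsto-k$;
- $\{a,b\}=\{c,d\}$, by $k\mapsto2k$ or $k\mapsto3k$;
- three of the five values coincide, by two-transitivity applied to the other two positions.

Assume that none of these holds. We derive a contradiction.

### S5.2 One quadratic

Consider four unit vectors whose pairs of opposite edges have inner products $(x,x)$, $(y_1,y_2)$ and $(y_3,y_4)$. Their Gram determinant is

$$1-2x^2-\sum y_i^2+2x(y_1+y_2)(y_3+y_4)+x^4-2x^2(y_1y_2+y_3y_4)+(y_1y_2-y_3y_4)^2.$$

In $\mathbb R^3$ it vanishes. In terms of the pairing $\mu=y_1y_2+y_3y_4$, this says

$$\mu^2-2x(1+x)\mu+K=0, \tag{S11}$$

where $K=(1-x^2)^2-\sum y_i^2+2x\sum_{i<j}y_iy_j-4y_1y_2y_3y_4$ is symmetric in the $y_i$.

Deleting the vertex $m$ gives such a quadruple, with $x=c_k$ and $\mu=c_{k-1}c_{k+1}+c_{k-2}c_{k+2}$ for $k=2m$. The resulting pairings are:

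| $x$ | $t$ | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|---|
| $\mu$ in $X$ | $ab+cd$ | $tc+bd$ | $td+ac$ | $tb+ad$ | $ta+bc$ |
| $\mu$ in $Y$ | $ab+cd$ | $td+bc$ | $tc+ad$ | $ta+bd$ | $tb+ac$ |

The two entries of a column are roots of the same quadratic (S11). So they are equal, or their sum is $2x(1+x)$. Using (S1), $a\ne b$ and $c\ne d$, we obtain

$$\begin{aligned}(c+d)(t+b)&=2a(1+a)&&\text{unless }t=b,\\ (c+d)(t+a)&=2b(1+b)&&\text{unless }t=a,\\ (a+b)(t+d)&=2c(1+c)&&\text{unless }t=d,\\ (a+b)(t+c)&=2d(1+d)&&\text{unless }t=c.\end{aligned} \tag{S12}$$

No three values coincide, so $t$ is missing from $\{a,b\}$ or from $\{c,d\}$. Our assumptions and the columns of the table, read as unordered pairs, are symmetric under $(a,b)\leftrightarrow(c,d)$. So take $t\notin\{c,d\}$. Subtracting the last two equations of (S12) gives

$$a+b=-2(1+c+d). \tag{S13}$$

**Case $t\notin\{a,b\}$.** The first two equations likewise give $c+d=-2(1+a+b)$. Hence $a+b=c+d=-\tfrac23$. By (S12), each of $a,b,c,d$ is a root of

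$$2x(1+x)=-\tfrac23\left(t-\tfrac23-x\right).$$

A quadratic has at most two roots, so $\{a,b\}=\{c,d\}$. This was excluded.

**Case $t\in\{a,b\}$.** Exchanging the clouds if necessary, take $t=a$. The first two columns of the table now show that all three pairings of $t,b,c,d$ are roots of one quadratic. Two of them coincide, so by (S1) two of $t,b,c,d$ coincide. Since $t\notin\{b,c,d\}$, we have $\{c,d\}=\{b,e\}$ for some $e$. The first equation of (S12) and one of the last two read

$$(b+e)(a+b)=2a(1+a),\qquad (a+b)(a+e)=2b(1+b).$$

Subtracting and dividing by $a-b$ gives $a+b=-\tfrac23$. Then (S13) gives $b+e=-\tfrac23$. Hence $e=a=t$, and three values coincide. This was also excluded.

This proves Proposition 3 and completes the proof of Theorem 1. □
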